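# Initial guesses for smooth penalty-barrier programs: third order is attainable, any higher order is CLS-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an initial guess for the penalty-barrier function $\phi$ of Neuenhofen's method PPD-IPM can be refined in polynomial time when the Hessian at the minimizer may be singular.

Let the guess lie within a small distance $\delta$ of a local minimizer, and let $\phi$ have bounded fourth derivatives there. Given $\delta$ and bounds on the derivatives, $O(\log\log(1/\delta))$ regularized Newton steps reach a gradient of size $O(\delta^3)$ and an optimality gap of size $O(\delta^4)$. This needs neither convexity nor an error bound.

We prove matching lower bounds. For all fixed rational barrier and regularization parameters and every $\varepsilon>0$, reaching a gradient $\delta^{3+\varepsilon}$ is CLS-hard and reaching a gap $\delta^{4+\varepsilon}$ is NP-hard, with $\delta$ given in binary. This holds even for box-constrained quadratic programs whose only Karush-Kuhn-Tucker point is known in advance.

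## 1 Introduction

Our subject is the local solution of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad -\mathbf 1\le x\le\mathbf 1 \tag{1}$$

by way of the penalty-barrier function

$$\phi(x)=f(x)+\frac\rho2\|x\|_S^2+\frac1{2\omega}\|c(x)\|^2-\tau\sum_{i=1}^n\log(1-x_i^2),\qquad x\in\Omega:=(-1,1)^n. \tag{2}$$

Here $S$ is positive definite, $\|x\|_S^2=x^TSx$, and $\|\cdot\|$ is the Euclidean norm.

The method PPD-IPM of Neuenhofen [18] keeps $\rho,\omega,\tau$ fixed and stops when $\|\nabla\phi\|\le\mathsf{tol}$. It is designed to profit from good initial guesses. Section 4.3 of [18] claims that an additional Newton step makes the local convergence quadratic with no assumption on the minimizer.

The argument given there is that $\rho>0$ makes $\nabla^2\phi$ regular at a minimizer. This can fail. For $n=1$, $S=1$, $c\equiv0$ and $f(x)=-(\rho/2+\tau)x^2$ we get $\phi(x)=\tau x^4/2+O(x^6)$, and Newton's method converges linearly with ratio $2/3$. So we ask: if all we know is that $x_0$ lies within $\delta$ of a minimizer, what accuracy can be reached with work polynomial in $n$ and $\log(1/\delta)$?

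**The attainable orders.** For $f,c\in C^4$ and small $\delta$ the answer is as follows.

| Quantity | Attainable (Theorem 3.2) | Hard for every $\varepsilon>0$ (Theorem 4.6) |
|---|---|---|
| gradient norm | $O(\delta^3)$ | $\delta^{3+\varepsilon}$, CLS-hard |
| optimality gap | $O(\delta^4)$ | $\delta^{4+\varepsilon}$, NP-hard |
| distance to a stationary point | $O(\delta)$, trivially | $\delta^{1+\varepsilon}$, CLS-hard |

The upper bounds cost $O(\log\log(1/\delta))$ gradients, Hessians and positive definite linear systems. The method takes $\delta$ and bounds on the second and fourth derivatives as input. The class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [8, 10] is believed to contain problems that have no polynomial-time algorithm.

In terms of the stopping criterion, a guess at a distance of order $\mathsf{tol}^{1/3}$ suffices for fast termination. A guess at distance $\mathsf{tol}^{1/3-\varepsilon}$ can leave a problem as hard as finding a Karush-Kuhn-Tucker (KKT) point of an arbitrary box-constrained quadratic program.

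**The hard instances.** The lower bounds use $c\equiv0$, $S=I$ and

$$f(x)=\tfrac12(\mathbf 1+x)^TQ(\mathbf 1+x),\qquad Q\in\mathcal C_\kappa:=\{Q=Q^T:\ Q\preceq\kappa I,\ \ y^TQy\ge\|y\|^2\ \ \forall y\ge0\}. \tag{3}$$

For these data the only KKT point of (1) is $-\mathbf 1$, so all of the difficulty arises in passing from (1) to (2). The lower bounds hold for every $\kappa>2+\rho+2\tau$. This threshold is exact: for $\kappa\le2+\rho+2\tau$ any tolerance can be met in polynomial time.

### 1.1 Literature review

Earlier work falls into three groups: local methods under regularity assumptions, local methods without them, and hardness results.

At a minimizer with positive definite Hessian, Ahmadi, Chaudhry and Zhang [1] obtain any fixed order of convergence with polynomial work per iteration. Quadratic convergence survives a singular Hessian if a local error bound holds [20]. For convex functions with Lipschitz third derivatives, Nesterov [15] attains the rates of third-order methods using second derivatives only. Neuenhofen [19] minimizes nonconvex quadratics with barriers in polynomial time when the barriers restore convexity. None of these results covers a general minimizer of (2).

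Without such assumptions, the estimates of Nesterov and Polyak [17] for cubic regularization give a gap $O(\delta^3)$ and a gradient $O(\delta^2)$. These are the best exponents with polynomial work that we know in the literature. Regularized Taylor models of degree $p\ge3$ [6] would give more if minimized globally, but they are nonconvex polynomials, for which no efficient general method is known.

Murty and Kabadi [14] show that recognizing local minimizers is NP-hard. A boundary between degrees three and four is known for higher-order optimality conditions, due to Anandkumar and Ge [4], and for local minimizers of polynomials, due to Ahmadi and Zhang [3]. Our bound on the gap is in this tradition. The bound on the gradient needs a different argument, because saddle points also pass the stopping criterion and a solution always exists. Ahmadi and Hall [2] prove hardness of approximating critical points of unconstrained functions. Fearnley, Goldberg, Hollender and Savani [11] prove that finding KKT points of box-constrained quadratic programs is CLS-complete; see [9] for coefficients in unary. We reduce from [11]. There the difficulty lies in the active bounds, whereas our instances are difficult inside a tiny interior ball on which $\phi$ is analytic.

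We borrow several ideas. A decreasing regularization centered at the initial guess is due to Bakushinskii [5]. That a lower bound on a function and a bound on its fourth derivative control the derivatives in between goes back to Fefferman and Phong [12]; see also [7]. Our estimate (5) is a form of self-concordance [16]. Enforcing the equations of a circuit by squared residuals is standard and is used in [11].

### 1.2 Structure

Section 2 states the method and Section 3 proves its orders. Section 4 proves the lower bounds. Section 5 discusses what follows for PPD-IPM.

## 2 Anchored Newton method

We are given $x_0$ and positive numbers $\delta,L,M$. Let $\mathcal B\subset\Omega$ be a closed ball of radius $R$ around $x_0$, and put

$$\phi^\star:=\min_{\mathcal B}\phi,\qquad \Theta:=\max\Big\{2^{20},\ \frac{8L}{M\delta^2}\Big\}.$$

We assume:

- **(A1)** $\phi$ is $C^4$ on $\mathcal B$, with $\|\nabla^2\phi\|\le L$ and $|D^4\phi[h,h,h,h]|\le M\|h\|^4$ for all $h$.
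- **(A2)** A minimizer of $\phi$ on $\mathcal B$ lies within $\delta$ of $x_0$, or $\phi(x_0)-\phi^\star\le M\delta^4$.
- **(A3)** $3\delta\,\Theta^{3/8}\le R$.

For fixed $R,L,M$ the left side of (A3) is $O(\delta^{1/4})$, so (A3) holds for small $\delta$. The minimizer need not be isolated.

The method takes one full Newton step for $\phi+\frac\mu2\|x-x_0\|^2$ and then lowers $\mu$, until $\mu$ is of order $M\delta^2$.

> **Algorithm 1** (anchored Newton method)
>
> 1. Set $j_0:=\lceil\frac34\log_2\Theta\rceil$ and $K:=\lceil5\log_2\log_2\Theta\rceil$.
> 2. For $k=0,\dots,K-1$:
>    - $\nu_k:=2^{j_k}$ and $\mu_k:=\nu_kM\delta^2$
>    - $x_{k+1}:=x_k-\big(\nabla^2\phi(x_k)+\mu_kI\big)^{-1}\big(\nabla\phi(x_k)+\mu_k(x_k-x_0)\big)+p_k$
>    - $j_{k+1}:=3+\lceil 3j_k/4\rceil$
> 3. Return $x_K$.

Here $p_k$ is an arbitrary rounding error with $\|p_k\|\le\delta/\Theta^2$.

If $f,c$ are polynomials of fixed degree and all data are rational, then $\nabla\phi$ and $\nabla^2\phi$ are rational functions. Rounding each iterate to a dyadic grid within the permitted error then makes the algorithm polynomial in the bit model.

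## 3 Proof of convergence

We first treat one step in normalized variables.

**Lemma 3.1 (One Newton step).** *Let $\psi\ge0$ be $C^4$ on a closed ball of radius at least $2$ around $0$, with $|D^4\psi[h,h,h,h]|\le\|h\|^4$. Let $\hat u$ minimize $F:=\psi+\frac12\|\cdot\|^2$ on this ball. Let $u$ in the ball and $e>0$ satisfy*

$$F(u)\le\tfrac1{100},\qquad F(u)-F(\hat u)\le e\le\tfrac1{100}.$$

*Then $A:=\nabla^2F(u)\succeq\frac12I$, and the Newton step $d:=-A^{-1}\nabla F(u)$ satisfies $\|d\|_A\le1.65\sqrt e$. If $\|p\|_A\le e$, then $u+d+p$ lies in the ball and*

$$F(u+d+p)-F(\hat u)\le32\,e^{3/2}.$$

*Proof:* Since $\psi\ge0$, both $u$ and $\hat u$ have norm below $0.15$. In particular $\nabla F(\hat u)=0$.

*The Hessian.* For a unit vector $h$, Taylor's theorem gives

$$0\le\psi(u+h)+\psi(u-h)\le2\psi(u)+h^T\nabla^2\psi(u)h+\tfrac1{12}.$$

The same holds at $\hat u$. Hence

$$A\succeq\tfrac12I,\qquad\nabla^2F(\hat u)\succeq\tfrac12I. \tag{4}$$

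*The cubic term.* Let $\|h\|_A\le1$. Then $\|h\|\le\sqrt2$, so $u\pm h$ lie in the ball. Let $q(h)$ be the quadratic Taylor polynomial of $F(u+h)$ and $T(h)$ its cubic term. By (4),

$$|F(u+h)-q(h)-T(h)|\le\tfrac1{24}\|h\|^4\le\tfrac16\|h\|_A^4.$$

The function $o(h):=\nabla F(u)^Th+T(h)$ is odd. So $F(u\pm h)\ge0$ implies

$$|o(h)|\le\tfrac1{100}+\tfrac12\|h\|_A^2+\tfrac16\|h\|_A^4.$$

For $\|h\|_A=1$ this gives $|o(h)|\le0.68$ and $|o(h/2)|\le0.15$. From $T(h)=\frac43\big(o(h)-2o(h/2)\big)$ we get $|T(h)|\le\frac43$. By homogeneity of $T$,

$$|F(u+h)-q(h)|\le\tfrac32\|h\|_A^3\qquad\text{whenever }\|h\|_A\le1. \tag{5}$$

*The step length.* If $d\ne0$, insert $h=\sqrt e\,d/\|d\|_A$ into (5):

$$-e\le F(u+h)-F(u)\le-\sqrt e\,\|d\|_A+\tfrac12e+\tfrac32e^{3/2}.$$

Since $\sqrt e\le0.1$, this yields $\|d\|_A\le1.65\sqrt e$.

*The distance to $\hat u$.* Put $w:=\hat u-u$ and $m(s):=w^T\nabla^2F(u+sw)w$ for $0\le s\le1$. We have $|m''|\le\|w\|^4$. By (4) and $\|w\|\le1$ we also have $m(1)\ge\frac12\|w\|^4$. Comparison with the linear interpolant gives

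$$m(s)\ge(1-s)m(0)+s\,m(1)-\tfrac12s(1-s)\|w\|^4\ge(1-s)\|w\|_A^2.$$

Because $\nabla F(\hat u)=0$,

$$e\ge F(u)-F(\hat u)=\int_0^1s\,m(s)\,ds\ge\tfrac16\|w\|_A^2.$$

*The new value.* We have $\|d+p\|_A\le1.75\sqrt e<1$ and $\|w\|_A\le\sqrt{6e}<1$. Since $d$ minimizes $q$,

$$q(d+p)=q(d)+\tfrac12\|p\|_A^2\le q(w)+\tfrac12e^2.$$

Applying (5) to $d+p$ and to $w$ gives

$$F(u+d+p)-F(\hat u)\le\tfrac32\big(1.75^3+6^{3/2}\big)e^{3/2}+\tfrac12e^2\le32e^{3/2}.$$

q.e.d.

**Theorem 3.2 (Third order).** *Under (A1)–(A3), all matrices inverted in Algorithm 1 are positive definite, and*

$$\|\nabla\phi(x_K)\|\le2^{16}M\delta^3,\qquad\phi(x_K)-\phi^\star\le2^{15}M\delta^4,\qquad\|x_K-x_0\|\le\sqrt2\,\delta.$$

*Proof:* We have $j_0\ge15$ and $0\le j_{k+1}-15\le\frac34(j_k-15)$. So $\nu_k$ is nonincreasing, with $2^{15}\le\nu_k\le2\Theta^{3/4}$. It equals $2^{15}$ from some index $k_1\le\log_{4/3}\log_2\Theta$ on. Define

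$$F_k(x):=\phi(x)-\phi^\star+\frac{\mu_k}2\|x-x_0\|^2.$$

Either alternative in (A2) gives

$$\min_{\mathcal B}F_k\le\tfrac12\nu_kM\delta^4. \tag{6}$$

*Normalization.* Substitute $x=x_0+\delta\sqrt{\nu_k}\,u$ and divide $F_k$ by $\nu_k^2M\delta^4$. By (A1) and (A3) the result is a function $F$ as in Lemma 3.1. Newton steps are invariant under this scaling. When $A$ is positive definite, the squared $A$-norm of the scaled rounding error is at most

$$\frac{(L+\mu_k)\,\delta^2\,\Theta^{-4}}{\nu_k^2M\delta^4}\le\Theta^{-3}\le(4\Theta)^{-2}.$$

So the lemma tolerates this error whenever we use it with $e\ge1/(4\Theta)$.

*The gap.* We show by induction that

$$x_k\in\mathcal B,\qquad F_k(x_k)\le\tfrac1{16}\nu_k^{4/3}M\delta^4. \tag{7}$$

For $k=0$, (A2) gives $F_0(x_0)\le\max\{\frac12L\delta^2,M\delta^4\}\le\frac1{16}\Theta M\delta^4$, and $\Theta\le\nu_0^{4/3}$.

Given (7), apply the lemma with $e=\frac1{16}\nu_k^{-2/3}$, which lies between $1/(4\Theta)$ and $2^{-14}$. With (6) we obtain $x_{k+1}\in\mathcal B$ and

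$$F_{k+1}(x_{k+1})\le F_k(x_{k+1})\le\big(\tfrac12\nu_k+32e^{3/2}\nu_k^2\big)M\delta^4=\nu_kM\delta^4. \tag{8}$$

The update of $j_k$ ensures $\nu_k\le\frac1{16}\nu_{k+1}^{4/3}$, which closes the induction. For $k=K-1$ we have $\nu_k=2^{15}$, and (8) gives the second and third claims.

*The gradient.* For $k\ge k_1$ the function $F_k$ is fixed, with $\mu:=2^{15}M\delta^2$. Let $e_k$ be the larger of $1/(4\Theta)$ and the normalized value of $F_k(x_k)-\min_{\mathcal B}F_k$. By (7) and the lemma,

$$e_{k_1}\le2^{-14},\qquad e_{k+1}\le\max\{32e_k^{3/2},\,1/(4\Theta)\}.$$

So $2^{10}e_k$ starts at $2^{-4}$ or less and is raised at least to the power $3/2$ in each step, until $e_k=1/(4\Theta)$. This takes at most $\log_{3/2}\log_2\Theta$ steps. By the choice of $K$ we have $e_K=1/(4\Theta)$.

In the original variables, the lemma's bound on $\|d\|_A$ now implies

$$\nabla F_K(x_K)^T\,\nabla^2F_K(x_K)^{-1}\,\nabla F_K(x_K)\le\frac{\mu^2}{M\Theta}.$$

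Since $\|\nabla^2F_K\|\le L+\mu\le\frac14\Theta M\delta^2$, we get $\|\nabla F_K(x_K)\|\le\frac12\mu\delta$. Therefore

$$\|\nabla\phi(x_K)\|\le\tfrac12\mu\delta+\mu\|x_K-x_0\|\le2\mu\delta=2^{16}M\delta^3.$$

q.e.d.

## 4 Proof of the lower bounds

Fix rational numbers $\rho\ge0$, $\tau>0$ and $\kappa\ge1$. Put

$$\beta:=\rho+2\tau,\qquad\gamma(r):=-\log(1-r^2)-r^2=\tfrac12r^4+\tfrac13r^6+\cdots.$$

The function $\gamma$ is convex, with $\gamma'(r)=2r^3/(1-r^2)$. For the data (3), the function (2) becomes

$$\phi_Q(x)=\tfrac12(\mathbf 1+x)^TQ(\mathbf 1+x)+\tfrac\beta2\|x\|^2+\tau\sum_i\gamma(x_i).$$

All inputs, including tolerances, are rational and written in binary.

### 4.1 The problem class

**Lemma 4.1 (Basic properties).** *Let $Q\in\mathcal C_\kappa$.*

1. *The only KKT point of (1) is $-\mathbf 1$.*
2. *Finding $x\in\Omega$ with $\|\nabla\phi_Q(x)\|\le\mathsf{tol}$ reduces to a problem in CLS.*
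3. *If $\kappa\le2+\beta$, then $\phi_Q$ is convex, and a point with gradient norm and gap at most $\mathsf{tol}$ can be found in polynomial time.*

*Proof:* 1. At a KKT point, $\nabla f(x)^T(-\mathbf 1-x)\ge0$. With $y=\mathbf 1+x\ge0$ this says $y^TQy\le0$, so $y=0$. Conversely, $\nabla f(-\mathbf 1)=0$.

2. Split any vector $h$ into its positive and negative parts. Then

$$h^TQh=2h_+^TQh_++2h_-^TQh_--|h|^TQ|h|\ge(2-\kappa)\|h\|^2. \tag{9}$$

In particular $\|Q\|\le\kappa$. Put $\chi:=\min\{\frac12,\ \tau/(4\kappa n+2\rho+4)\}$. If $|x_i|\ge1-\chi$, the barrier dominates and $\operatorname{sign}(x_i)\,\partial_i\phi_Q(x)\ge2$.

Assume $\mathsf{tol}\le1$. On the box $\|x\|_\infty\le1-\chi$, truncating the series of $\gamma$ after polynomially many terms changes each partial derivative by at most $\mathsf{tol}/(2n)$. Finding a KKT point of the resulting polynomial on this box, with error $\mathsf{tol}/(2n)$ per coordinate, is in CLS [8, 10]. Such a point cannot lie on the boundary of the box, so it satisfies $\|\nabla\phi_Q\|\le\mathsf{tol}$.

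3. Convexity follows from (9). The minimizer lies in the above box. The ellipsoid method [13] finds a point of the box with gap at most $\eta$ in time polynomial in the input size and $\log(1/\eta)$. On the larger box $\|x\|_\infty\le1-\chi/2$, the gradient and the Hessian are bounded by a polynomial in $n$. Comparing with a short gradient step gives $\|\nabla\phi_Q\|^2\le\operatorname{poly}(n)\,\eta$. q.e.d.

### 4.2 A hard quartic problem

We use the following theorem of [11], transferred from $[0,1]^m$ to $[-1,1]^m$. Given a quadratic polynomial $p$ and $e>0$, it is CLS-complete to find $\bar x\in[-1,1]^m$ such that, for all $i$,

$$\bar x_i>-1\ \Rightarrow\ \partial_ip(\bar x)\le2e,\qquad\bar x_i<1\ \Rightarrow\ \partial_ip(\bar x)\ge-2e. \tag{10}$$

After scaling $p$ and $e$, we may assume that $e\le\frac14$ and that the absolute values of the coefficients of each $\partial_ip$ sum to at most $1$.

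We first replace the bounds by chains of squarings. The point is that this creates no false stationary points. Put $\theta:=e^2/8$ and choose $k=O(\log(1/e))$ with

$$(1-e)^{2^{k+1}}\le\xi:=5^{-k}\theta.$$

For variables $u_{i,j}$ with $1\le i\le m$ and $0\le j\le k$, and with $u_{i,k+1}:=0$, define

$$\Gamma(u):=\frac14\sum_{i=1}^m\sum_{j=0}^k\big(u_{i,j}^2-u_{i,j+1}\big)^2+\frac e2\,p(u_{1,0},\dots,u_{m,0}).$$

**Lemma 4.2 (Removing the bounds).** *Let $\|\nabla\Gamma(u)\|_\infty\le\xi/2$. Set $\bar x_i:=u_{i,0}$ if $|u_{i,0}|\le1-e$, and $\bar x_i:=\operatorname{sign}u_{i,0}$ otherwise. Then $\bar x$ satisfies (10).*

*Proof:* We drop the index $i$ from $u$ and write $r_j:=u_j^2-u_{j+1}$. The assumption says

$$|2u_0r_0+e\,\partial_ip|\le\xi,\qquad|2u_jr_j-r_{j-1}|\le\xi\quad(1\le j\le k). \tag{11}$$

*(a) All variables have modulus below $2$.* Suppose $U:=\|u\|_\infty\ge2$. At a variable of modulus $U$, the left side in (11) is at least $2U(U^2-U)-(U^2+U)\ge2$. This is impossible.

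*(b) $r_j\ge-5^{-j}\theta$ for all $j$.* We use downward induction, starting from $r_k=u_k^2\ge0$. If $r_{j-1}<0$, then $0<u_j<2$. Hence

$$r_{j-1}\ge2u_jr_j-\xi\ge-4\cdot5^{-j}\theta-5^{-j}\theta=-5^{-(j-1)}\theta.$$

*(c) If $|u_0|\le1-e$, then $r_0\le\theta$.* Suppose $r_0>\theta$. We show by induction that $r_j>5^{-j}\theta$ and $|u_j|\le(1-e)^{2^j}$. Given this for $j-1$, (11) yields $2u_jr_j>4\cdot5^{-j}\theta$. By (a), $|r_j|>5^{-j}\theta$, and then $r_j>0$ by (b). It follows that $0<u_j=u_{j-1}^2-r_{j-1}<u_{j-1}^2$, which completes the step. For $j=k$ we obtain $\xi<r_k=u_k^2\le\xi$, a contradiction.

*(d) $|u_0|\le1+e$.* Suppose not. By (a) we have $|\partial_ip|\le2$, so $|r_0|\le(2e+\xi)/(2+2e)\le e$. If $|u_{j-1}|>1+e$ and $|r_{j-1}|\le e$, then $u_j>1+e$. For $j\le k$ we then also get $|r_j|\le(e+\xi)/2\le e$. The induction ends in $u_{k+1}>1$, which is false.

By (d), passing from $(u_{i,0})_i$ to $\bar x$ changes each $\partial_ip$ by at most $e$. If $|u_0|\le1-e$, then (b), (c) and (11) give $e|\partial_ip|\le2\theta+\xi\le e^2$. Otherwise (a), (b) and (11) give $e\operatorname{sign}(u_0)\,\partial_ip\le4\theta+\xi\le e^2$. This proves (10). q.e.d.

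At the center of the box, the barrier supplies fourth powers but no cubic terms. So we remove these next.

**Lemma 4.3 (Removing the cubic terms).** *Given a symmetric matrix $W$, a vector $b$ and $\eta>0$, it is CLS-hard to find $z\in\mathbb R^N$ with $\|\nabla P(z)\|\le\eta$, where*

$$P(z):=\frac14\sum_{i=1}^Nz_i^4+\frac12z^TWz+b^Tz. \tag{12}$$

*Proof:* The quartic part of $\Gamma$ is $\frac14\sum u_{i,j}^4$. By the identity

$$-6a^2v=(-a-v)^3+(a-v)^3+v^3+v^3,$$

its cubic part is $\frac1{12}\sum_l\ell_l(u)^3$. Each linear form $\ell_l$ has at most two nonzero coefficients, equal to $\pm1$. Each variable occurs in at most six forms.

For $0<\eta\le\frac14$ put $h(\zeta):=\frac14\eta^4\zeta^4+\frac1{12}\zeta^3$ and $\Lambda:=2\eta^{-4}$. Obtain $\tilde\Gamma(u,\zeta)$ from $\Gamma$ by replacing each term $\frac1{12}\ell_l^3$ with

$$h(\zeta_l)+\tfrac\Lambda2\big(\zeta_l-\ell_l(u)\big)^2.$$

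Suppose $\|\nabla\tilde\Gamma\|_\infty\le\eta$, and put $U:=\|u\|_\infty$. Since $h''\ge-1/(48\eta^4)$, the derivative $\partial_{\zeta_l}\tilde\Gamma$ increases in $\zeta_l$ with slope at least $\Lambda/2$. At $\zeta_l=\ell_l$ it equals $h'(\ell_l)$. Hence

$$\Lambda|\zeta_l-\ell_l|\le2\big(|h'(\ell_l)|+\eta\big)\le2(8\eta^4U^3+U^2+1). \tag{13}$$

The derivative with respect to a component of $u$ of modulus $U$ then gives

$$U^3\le U+2+12(8\eta^4U^3+U^2+1).$$

As $96\eta^4\le\frac38$, this bounds $U$ by an absolute constant. By (13), $\zeta_l=\ell_l+O(\eta^4)$, and so

$$\Lambda(\ell_l-\zeta_l)=h'(\zeta_l)+O(\eta)=\tfrac14\ell_l^2+O(\eta),$$

with absolute constants. Now

$$\nabla_u\tilde\Gamma-\nabla\Gamma=\sum_l\big(\Lambda(\ell_l-\zeta_l)-\tfrac14\ell_l^2\big)\nabla\ell_l.$$

Thus $\|\nabla\Gamma(u)\|_\infty=O(\eta)$. Lemma 4.2 applies when $\eta$ is a small constant multiple of $\xi$.

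Finally substitute $z_l:=\eta\zeta_l+1/(12\eta^3)$. Then $h(\zeta_l)-\frac14z_l^4$ has degree at most two. In the variables $z=(u,(z_l)_l)$ the function $\tilde\Gamma$ therefore has the form (12), up to a constant. Since $\partial_{\zeta_l}=\eta\,\partial_{z_l}$, the bound $\|\nabla P\|\le\eta$ implies $\|\nabla\tilde\Gamma\|_\infty\le\eta$. All data have polynomial size. q.e.d.

### 4.3 Embedding into the barrier function

From now on $\kappa>2+\beta$. We construct one small matrix whose barrier function has a minimizer that is flat in exactly one direction. Each variable of $P$ will occupy one copy of it.

**Lemma 4.4 (Degenerate block).** *There are $D\in\mathbb N$, a rational $t\in(0,1)$ and a rational symmetric matrix $B$ of order $D+2$ with the following properties, where $v:=(1,-1,0,\dots,0)^T$.*

1. *$B\prec\kappa I$, and $y^TBy>\|y\|^2$ for all nonzero $y\ge0$.*
2. *$Bv=-\beta v$, and $w^TBw\ge\|w\|^2$ for all $w\perp v$.*
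3. *The point $(0,0,t-1,\dots,t-1)$ is stationary for $\phi_B$.*

*Proof:* Choose a rational $\alpha$ with $2+\beta<\alpha<\kappa$. The number

$$\sigma:=\frac{\beta(1-t)+\tau\gamma'(1-t)}t$$

runs continuously from $\infty$ to $0$ as $t$ runs from $0$ to $1$. Choose a rational $t$ with $1<\sigma<2$. Put $\vartheta:=\alpha/(Dt)$ and

$$B:=\begin{pmatrix}\frac{\alpha-\beta}2&\frac{\alpha+\beta}2&-\vartheta\mathbf 1^T\\[2pt]\frac{\alpha+\beta}2&\frac{\alpha-\beta}2&-\vartheta\mathbf 1^T\\[2pt]-\vartheta\mathbf 1&-\vartheta\mathbf 1&(\sigma+2\vartheta/t)I\end{pmatrix}.$$

Then $Bv=-\beta v$ and $B(1,1,t,\dots,t)^T=(0,0,\sigma t,\dots,\sigma t)^T$. The latter gives property 3.

Drop the terms with $\vartheta$ for a moment. The remaining matrix has the eigenvalues $\alpha,\sigma\in(1,\kappa)$ on $v^\perp$. Its entries are nonnegative and its diagonal entries exceed $1$. So it satisfies the inequalities in 1 and 2 with a margin independent of $D$. The dropped terms have norm at most $\vartheta\sqrt{2D}+2\vartheta/t$, which tends to $0$ as $D\to\infty$. Any large fixed $D$ will do. q.e.d.

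Let $P$ be as in (12). Let $Q_0$ be the direct sum of $N$ copies of $B$, so that $n=N(D+2)$. Let $x_0$ consist of $N$ copies of the point in property 3. Write the first two coordinates of block $i$ as $a_i+u_i$ and $a_i-u_i$. Then

$$x-x_0=Vu+w,\qquad V^Tw=0,\qquad|a_i|\le\|w\|,$$

where the columns of $V$ are the $N$ copies of $v$.

Both $u_i$ and $1+a_i$ are linear forms in $y=\mathbf 1+x$. So for a rational scale $s\in(0,1)$ we can define a symmetric matrix $Q$ by

$$\tfrac12y^TQy=\tfrac12y^TQ_0y+\pi,\qquad\pi:=4\tau\Big(\frac{s^2}2u^TWu+s^3\sum_ib_iu_i(1+a_i)\Big).$$

We write $\phi:=\phi_Q$.

In the rest of this section, the constants in $O(\cdot)$ are independent of $s$ and $x$ and are at most $2^{\operatorname{poly}}$. Here $\operatorname{poly}$ is a fixed polynomial in the size of $(W,b)$. "Small $s$" means that $1/s$ exceeds such a constant.

**Lemma 4.5 (Embedding).** *For small $s$:*

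1. *$Q\in\mathcal C_\kappa$ and $\|\nabla\phi(x_0)\|=O(s^3)$.*
2. *Every $x\in\Omega$ with $\|\nabla\phi(x)\|\le s^3$ satisfies $\|u\|=O(s)$, $\|w\|=O(s^2)$ and*
$$V^T\nabla\phi(x)=4\tau s^3\,\nabla P(u/s)+O(s^4).$$
3. *$\min_\Omega\phi-\phi(x_0)=4\tau s^4\min P+O(s^5)$.*

*Proof:* 1. We have $\|Q-Q_0\|=O(s^2)$, and $Q_0$ satisfies the inequalities defining $\mathcal C_\kappa$ with a fixed margin. Also $\nabla\phi(x_0)=\nabla\pi(x_0)=O(s^3)$.

2. The point $x_0$ is stationary for $\phi_{Q_0}$, and $(Q_0+\beta I)V=0$. Therefore

$$\phi(x)-\phi(x_0)=\tfrac12w^T(Q_0+\beta I)w+\tau\sum_i\big(\gamma(a_i+u_i)+\gamma(a_i-u_i)\big)+G(w)+\pi. \tag{14}$$

Here $G$ collects the terms $\tau\gamma$ of the remaining coordinates, minus their tangents at $x_0$. It is convex and nonnegative, with $G(0)=0$.

Differentiate (14) in the direction $x-x_0$. The contribution of $G$ is nonnegative. Using $r\gamma'(r)\ge2r^4$, $(a+u)^4+(a-u)^4\ge2u^4$ and $|a_i|<1$, we find

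$$(x-x_0)^T\nabla\phi(x)\ge\|w\|^2+\frac{4\tau}N\|u\|^4-O\big(s^2\|u\|^2+s^3\|u\|\big).$$

The left side is at most $s^3(\sqrt2\|u\|+\|w\|)$. With $s^3\|w\|\le\frac12\|w\|^2+\frac12s^6$ this gives

$$\tfrac12\|w\|^2+\frac{4\tau}N\|u\|^4\le O\big(s^2\|u\|^2+s^3\|u\|+s^6\big).$$

Hence $\|u\|=O(s)$, and then $\|w\|=O(s^2)$.

It follows that $\gamma'(a_i\pm u_i)=\pm2u_i^3+O(s^4)$. Differentiating (14) with respect to $u_i$ yields

$$\big(V^T\nabla\phi(x)\big)_i=4\tau\big(u_i^3+s^2(Wu)_i+s^3b_i\big)+O(s^4),$$

which is the claim.

3. A global minimizer of $\phi$ exists and is stationary, so part 2 applies to it. In (14), drop the first term and $G$, and use $\gamma(r)\ge r^4/2$. This gives the lower bound. For the upper bound, a minimizer $z^\star$ of $P$ has norm $O(1)$. Evaluating (14) at $x_0+sVz^\star$ gives $4\tau s^4P(z^\star)+O(s^6)$. q.e.d.

We can now prove that no exponent in Theorem 3.2 can be raised.

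**Theorem 4.6 (No higher order).** *Fix rational numbers $\rho\ge0$, $\tau>0$, $\kappa>2+\rho+2\tau$ and $0<\varepsilon\le1$. There are constants $R,L,M$, independent of $n$, for which the following holds. Consider inputs $(Q,x_0,\delta)$ with $Q\in\mathcal C_\kappa$ such that $\phi=\phi_Q$ satisfies (A1)–(A3), every stationary point of $\phi$ lies within $\delta$ of $x_0$, and*

$$\|\nabla\phi(x_0)\|\le\delta^3,\qquad\phi(x_0)-\min_\Omega\phi\le\delta^4.$$

*On these inputs:*

- **(a)** *Finding $x\in\Omega$ with $\|\nabla\phi(x)\|\le2^n\delta^{3+\varepsilon}$ is CLS-hard.*
- **(b)** *Finding $x$ within $2^n\delta^{1+\varepsilon}$ of a stationary point is CLS-hard.*
- **(c)** *Finding $x\in\Omega$ with $\phi(x)-\min_\Omega\phi\le2^n\delta^{4+\varepsilon}$ is NP-hard.*

*Proof:* Take $R:=t/2$. On $\mathcal B$ we have $\|x\|_\infty\le1-t/2$. Since $\|Q\|\le\kappa$ and the barrier is separable, (A1) holds with constants $L,M$ independent of $n$.

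Given $P$, construct $Q$ and $x_0$ as above. Put $\delta:=Cs$, where $C=2^{\operatorname{poly}}$ is large enough to cover the constants in Lemma 4.5. For small $s$, that lemma gives all required properties of the input, and (A3) holds as well. The dimension $n$ does not depend on $s$, so $2^n=O(1)$ in our convention.

(a) Let $(P,\eta)$ be an instance of Lemma 4.3. A solution $x$ has $\|\nabla\phi(x)\|=O(s^{3+\varepsilon})$, which is at most $s^3$ for small $s$. By Lemma 4.5, the vector $z:=u/s$ satisfies $\|\nabla P(z)\|=O(s^\varepsilon)$. A scale $s$ with polynomially many bits makes this at most $\eta$.

(b) Let $x'$ be a stationary point within the stated distance of $x$, and let $z'$ be its rescaled $u$-part. Lemma 4.5 gives $\|z'\|=O(1)$ and $\|\nabla P(z')\|=O(s)$. Since $\|z-z'\|=O(s^\varepsilon)$, we again get $\|\nabla P(z)\|=O(s^\varepsilon)$.

(c) We reduce from the NP-complete partition problem: given positive integers $g_1,\dots,g_N$, is there $\varsigma\in\{\pm1\}^N$ with $g^T\varsigma=0$? Take $W:=gg^T-I$ and $b:=0$. Then

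$$P(z)+\frac N4=\frac14\sum_i(z_i^2-1)^2+\frac12(g^Tz)^2.$$

If a partition exists, this expression has minimum $0$.

Otherwise, given $z$, let $\varsigma$ be a nearest sign vector. Then $|g^T\varsigma|\ge1$, so either $\|z-\varsigma\|\ge1/(2\|g\|)$ or $|g^Tz|\ge\frac12$. As $|z_i^2-1|\ge|z_i-\varsigma_i|$, the expression is at least $1/(16\|g\|^2)$ in both cases.

By Lemma 4.5, a solution $x$ of (c) satisfies

$$\frac{\phi(x)-\phi(x_0)}{4\tau s^4}=\min P+O(s^\varepsilon).$$

For a suitable $s$ with polynomially many bits, evaluating the left side to polynomially many digits distinguishes the two cases. q.e.d.

By Lemma 4.1, task (a) also reduces to a problem in CLS, so its classification is exact. The same lemma shows that (a) and (c) become polynomial for $\kappa\le2+\rho+2\tau$.

## 5 Final remarks

For smooth data, PPD-IPM can be given a local phase that needs no regularity of the minimizer. Algorithm 1 uses the derivatives that the method already has, and its matrices differ from $\nabla^2\phi$ only on the diagonal. The user need not know the true distance to the minimizer. With $\delta:=(2^{-16}\,\mathsf{tol}/M)^{1/3}$, the stopping criterion is met whenever (A1)–(A3) hold for this $\delta$.

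The unconditional quadratic convergence claimed in [18] has no uniform version, for that method or any other, unless CLS is solvable in polynomial time. Indeed, suppose a polynomial-time procedure guaranteed $\|\nabla\phi(x)\|\le2^n\|\nabla\phi(x_0)\|^{1+\varepsilon}$ on the inputs of Theorem 4.6. It would then solve task (a). This does not affect asymptotic quadratic convergence on a single instance with regular Hessian, where the constants may depend on its smallest eigenvalue.

The results have some limits. Theorem 3.2 assumes four derivatives, which is more than [18] does. Its constants depend on $\omega$ and $\tau$ through $R,L,M$, and we have not optimized the numerical factors. Theorem 4.6 concerns growing dimension and exponentially small tolerances. We do not know whether a number of Newton steps independent of $\delta$ can reach third order.
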